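# Cumulative Closures of Grounded and Stable ABA⁺ Inference under Contraposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sceptical inference in ABA⁺, Assumption-Based Argumentation with preferences, is not cumulative: recording a conclusion as a fact may change the other conclusions. We ask what one is committed to by accepting the conclusions of ABA⁺ and insisting on cumulativity. We answer this for finite flat frameworks that satisfy Contraposition and in which self-attacking assumptions are refuted outright, assuming that inference is invariant under certain reformulations that the semantics itself ignores. The least cumulative extension of stable or preferred inference is exactly inference from the democratic preferred subtheories, the analogue of globally optimal database repairs. The least cumulative extension of grounded or complete inference is given by a conflict-free greatest fixed point, computable in polynomial time from the minimal conflicts. With only Weak Contraposition, every cautiously monotonic extension is inconsistent.

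## 1 Introduction

Two standard requirements on non-monotonic reasoning are *Cautious Monotonicity* (MON) and *Cumulative Transitivity* (CUT), together called *cumulativity* (Makinson 1988; Kraus, Lehmann, and Magidor 1990). They say that nothing is lost, and nothing is gained, when a conclusion is added to the knowledge base.

Grounded inference in Assumption-Based Argumentation (ABA) is cumulative (Čyras and Toni 2015). ABA⁺ adds preferences to ABA by reversing attacks that rely on less preferred assumptions. Čyras and Toni (2016a) showed that ABA⁺ respects several principles of preference handling, but that its grounded semantics violates both MON and CUT.

A violation also places an obligation on the reasoner. If φ is concluded before a lemma is recorded, a cumulative reasoner must conclude φ afterwards, whatever the semantics says. The added conclusions create further obligations. In this paper we ask where the process ends: *what is the least cumulative inference that draws all the sceptical conclusions of ABA⁺?* We call it the *cumulative closure*. It is not evident that the closure is even consistent.

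We work with finite flat frameworks that satisfy Contraposition and a proviso on self-attacking assumptions. Inference is required to ignore how conflicts are encoded by rules and, in the first result below, to ignore non-minimal conflicts. In each case the semantics being extended already does so. We prove the following.

- The closure of stable and of preferred inference is inference from the conflict-free sets that are maximal in the *democratic* ordering (Theorem 7). This ordering is usually postulated. Here it is derived from argumentation semantics and MON.
- The closure of grounded and of complete inference is given by the greatest *secure* set of assumptions, a notion we introduce (Theorem 10).
- A preference ordering guarantees that this set lies in every stable extension if and only if it is an interval order (Proposition 13).

We also show that no consistent closure exists when Contraposition is relaxed to Weak Contraposition (Proposition 14).

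Sections 2 and 3 recall ABA⁺ and describe its semantics in terms of conflicts. Section 4 formalizes the question and Section 5 answers it. Section 6 tests the closures against principles of preference handling. Section 7 covers related work, and Section 8 concludes.

## 2 Preliminaries

Our background follows (Čyras and Toni 2016a).

**Definition 1.** An *ABA⁺ framework* F = (𝓛, 𝓡, 𝓐, ‾, ≤) consists of:

- a language 𝓛 and a set 𝓡 of rules φ₀ ← φ₁, …, φₘ over 𝓛, where an empty body is written ⊤;
- a set 𝓐 ⊆ 𝓛 of *assumptions*, each α ∈ 𝓐 having a *contrary* $\overline{\alpha}$ ∈ 𝓛;
- a preorder ≤ on 𝓐, with strict part <.

Throughout, 𝓐 is finite and F is *flat*, i.e. no assumption heads a rule. We allow 𝓐 to be empty.

We write X ⊢ φ, and call X a *support* of φ, if there is a finite tree of rule applications with root φ whose leaves other than ⊤ form exactly the set X ⊆ 𝓐. The *conclusions* of E ⊆ 𝓐 are Cn(E) = {φ : X ⊢ φ for some X ⊆ E}.

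A *conflict* is a set X ∪ {β} with X ⊢ $\overline{\beta}$. Conflicts need not be ⊆-minimal. A set is *conflict-free* if it includes no conflict. We write ↑X (respectively ↓X) for the set of assumptions strictly above (below) some member of X. We abbreviate ↓{β} to ↓β and put min X = X ∖ ↑X.

**Definition 2.** For X, Y ⊆ 𝓐, X *<-attacks* Y if:

- X′ ⊢ $\overline{\beta}$ for some β ∈ Y and X′ ⊆ X with no member below β (a *normal* attack); or
- Y′ ⊢ $\overline{\alpha}$ for some α ∈ X and Y′ ⊆ Y with a member below α (a *reverse* attack).

E *<-defends* X if E <-attacks every <-attacker of X. Let Def(E) = {α : E <-defends {α}}. A conflict-free set E is:

- *<-admissible* if it <-defends itself, and *<-preferred* if it is ⊆-maximal such;
- *<-complete* if it is <-admissible and Def(E) ⊆ E, and *<-grounded* if it is ⊆-minimal such;
- *<-stable* if it <-attacks {β} for all β ∈ 𝓐 ∖ E;
- *<-ideal* if it is a ⊆-maximal <-admissible subset of the intersection of the <-preferred extensions.

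**Axiom 3.** F satisfies *Contraposition* if X ⊢ $\overline{\beta}$ and α ∈ X imply (X ∖ {α}) ∪ {β} ⊢ $\overline{\alpha}$.

We use the following results of (Čyras and Toni 2016a, Section 4), which hold under Contraposition. The <-grounded extension is unique and is the least fixed point of Def. The <-ideal extension is unique. Every <-stable extension is <-preferred, and the <-preferred and <-ideal extensions are <-complete.

Contraposition is vacuous for deductions {α} ⊢ $\overline{\alpha}$, which can leave a framework without <-stable extensions. We call F *contrapositive* if it satisfies Contraposition and, in addition, {α} ⊢ $\overline{\alpha}$ implies ∅ ⊢ $\overline{\alpha}$. The class of contrapositive frameworks is denoted by 𝒞.

## 3 Properties of Contrapositive Frameworks

In 𝒞, the <-attacks depend only on the conflicts and the preferences.

**Lemma 1.** *F ∈ 𝒞 iff C ∖ {γ} ⊢ $\overline{\gamma}$ for every conflict C and every γ ∈ C. If F ∈ 𝒞, then:*

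1. *X <-attacks Y iff there are a conflict C and γ ∈ C such that either γ ∈ Y ∩ min C and C ∖ {γ} ⊆ X (normal), or γ ∈ X ∖ min C and C ∖ {γ} ⊆ Y (reverse);*
2. *X <-attacks {β} iff C ∖ {β} ⊆ X for some conflict C with β ∈ min C.*

*Proof.* The condition clearly implies F ∈ 𝒞. Conversely, let F ∈ 𝒞 and C = Z ∪ {β} with Z ⊢ $\overline{\beta}$. If β ∉ Z, Contraposition gives the condition. If Z = {β}, the proviso does. Otherwise, contraposing on some α ∈ Z ∖ {β} gives C ∖ {α} ⊢ $\overline{\alpha}$, and we are in the first case.

Item 1 follows, because a support Z of $\overline{\gamma}$ has a member below γ iff γ ∉ min(Z ∪ {γ}). For item 2, note that a reverse attack on {β} comes from a conflict {β, γ} with β < γ ∈ X, which has the stated form. ∎

Any family of conflicts can be realized, so we will often specify frameworks by their conflicts.

**Lemma 2.** *Let F be a framework, and let 𝓐° be 𝓐 together with finitely many symbols outside 𝓛. Let ≤° be a preorder on 𝓐° and 𝓗 a family of non-empty subsets of 𝓐°. There is F° ∈ 𝒞 with assumptions 𝓐°, preorder ≤° and set of conflicts 𝓗, in which every φ ∈ 𝓛 has the same supports as in F.*

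*Proof.* Keep 𝓡 and give each γ ∈ 𝓐° its own fresh contrary. For each γ ∈ C ∈ 𝓗, add a rule with head $\overline{\gamma}$ and body C ∖ {γ}. By flatness, these bodies are the only supports of the new contraries, so Lemma 1 applies. No new rule has its head in 𝓛. ∎

We next recall the democratic ordering (Cayrol, Royer, and Saurel 1993).

**Definition 4.** For X, Y ⊆ 𝓐, let X ⊴ Y iff X ∖ Y ⊆ ↓(Y ∖ X). For β ∉ X, let X ∗ β = (X ∖ ↓β) ∪ {β}.

Clearly X ⊴ X ∗ β, and X ⊆ Y implies X ⊴ Y. Also, if X ⊴ Y and X ≠ Y, then Y ∖ X ≠ ∅. The following fact is standard.

**Lemma 3.** *⊴ is a partial order.*

*Proof.* Write △ for symmetric difference. If X ⊴ Y ⊴ X, then X △ Y has no <-maximal member, so X = Y.

Let X ⊴ Y ⊴ Z and α ∈ X ∖ Z. Take a <-maximal μ in (X △ Y) ∪ (Y △ Z) that equals α or lies above it. By maximality, μ is in neither X ∖ Y nor Y ∖ Z. Hence μ ∈ Z ∖ X, and so α < μ. ∎

Bienvenu and Bourgaux (2020) proved the counterpart of the next result for a formalism without reverse attacks on sets.

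**Proposition 4.** *For F ∈ 𝒞 and conflict-free E, the following are equivalent: (a) E is <-stable; (b) E is <-preferred; (c) there is no β ∉ E such that E ∗ β is conflict-free.*

*Proof.* By Lemma 1(2), for β ∉ E the set E <-attacks {β} iff E ∗ β includes a conflict. So (a) and (c) are equivalent. As (a) implies (b), it remains to extend an arbitrary <-admissible E to a <-stable extension.

Let X be ⊴-maximal among the conflict-free supersets of E. Suppose for a contradiction that Y = X ∗ β is conflict-free for some β ∉ X. Add the members of E ∖ Y to Y one at a time, always choosing a <-maximal remaining one. The final set Y ∪ E is strictly ⊴-above X, so it is not conflict-free. Thus at some step the current set Z is conflict-free, while Z ∪ {ε} includes a conflict C, where ε is the next assumption added.

We have E ∖ Z ⊆ ↓β, and Z ∩ ↓β consists of the assumptions added so far. Hence

(†) no member of Z is below a member of E ∖ Z.

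So ε ∈ min C, and Z <-attacks E. Therefore E <-attacks Z, through some conflict D and δ ∈ D as in Lemma 1(1).

- If the attack is reverse, then δ ∈ E is above a member of D ∖ {δ} ⊆ Z. By (†), δ ∈ Z, so D ⊆ Z.
- If it is normal, then δ ∈ Z ⊆ X ∪ {β} and D ∖ {δ} ⊆ E. As X is conflict-free, δ = β. As δ ∈ min D, we get D ⊆ Y.

Both cases are contradictory, so X satisfies (c) and is <-stable. ∎

## 4 Non-Monotonic Inference Operations

Čyras and Toni (2016a) record a conclusion as a fact in the following way.

**Definition 5.** For ψ ∈ 𝓛, the framework F + ψ is F with the rule ψ ← ⊤ added. If ψ ∈ 𝓐, then ψ is also removed from 𝓐, and the contraries and ≤ are restricted accordingly. We then say that ψ is *confirmed*. The cases ψ ∈ 𝓐 and ψ ∉ 𝓐 are called the ASM and STRICT settings.

**Lemma 5.** *Let F ∈ 𝒞, ψ ∈ 𝓛 and P = {ψ} ∩ 𝓐.*

1. *If ψ ∈ 𝓐, then F + ψ ∈ 𝒞, and its conflicts are the non-empty sets C ∖ {ψ} with C a conflict of F.*
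2. *If P is conflict-free in F and Y is conflict-free in F + ψ, then Y ∪ P is conflict-free in F.*
3. *If X is conflict-free in F and ψ ∈ Cn(X), then P ⊆ X. Moreover, X ∖ P is conflict-free in F + ψ and has conclusions Cn(X) there.*

*Proof.* Let ψ ∈ 𝓐. The supports of a sentence in F + ψ are its supports in F with ψ deleted. So every conflict of F + ψ has the stated form. Conversely, for a conflict C of F and γ ∈ C ∖ {ψ}, Lemma 1 gives C ∖ {ψ, γ} ⊢ $\overline{\gamma}$ in F + ψ. This proves item 1, again by Lemma 1. Items 2 and 3 follow, with P ⊆ X by flatness.

If ψ ∉ 𝓐, the new rule can only enlarge the conclusions of a set, and it leaves them unchanged when they already contain ψ. This gives items 2 and 3. ∎

**Definition 6.** An *inference operation* S assigns a set S(F) ⊆ 𝓛 to each F ∈ 𝒞. It *extends* S′ if S′(F) ⊆ S(F) for all F. It satisfies:

- MON if S(F) ⊆ S(F + α) for all F and α ∈ S(F) ∩ 𝓐;
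- CUT if S(F + α) ⊆ S(F) for all such F and α.

It is *cumulative* if it satisfies both.

Let F and F′ have the same assumptions and preorder, and let φ be a sentence of both that has the same supports in both. S is *invariant* if φ ∈ S(F) ⇔ φ ∈ S(F′) whenever F and F′ also have the same conflicts. It is *strongly invariant* if this holds whenever they have the same conflict-free sets.

Only the ASM setting is imposed. Both closures will turn out to be cumulative in the STRICT setting too.

For a semantics σ, let $S_\sigma(F)$ be the intersection of the sets Cn(E) over all <-σ extensions E. We have $S_{\rm complete}=S_{\rm grounded}$, and $S_{\rm preferred}=S_{\rm stable}$ by Proposition 4. Every $S_\sigma$ is invariant by Lemma 1, and $S_{\rm stable}$ is strongly invariant by Proposition 4.

For single-extension semantics, our MON and CUT are the ASM properties of (Čyras and Toni 2016a). For the other semantics, that paper compares individual extensions, whereas we compare the conclusions common to all extensions.

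**Example 7.** Take assumptions α′ < α and β′ < β, and an assumption ζ below all four, with no other strict preferences. Let the conflicts be

{α, α′}, {β, β′}, {α, β′, ζ}, {β, α′, ζ}.

The sets {α} and {β} are not <-attacked. They <-attack {α′} and {β′}, and so jointly <-defend {ζ}. Thus {α, β, ζ} is the only extension under all five semantics.

Confirming ζ yields a framework that we call the *square*, with conflicts {α, α′}, {β, β′}, {α, β′} and {β, α′}. Both {α, β} and {α′, β′} are <-stable in the square, so α is lost under every semantics. Hence no $S_\sigma$ satisfies MON, even on 𝒞.

## 5 Cumulative Closures

### 5.1 Stable and Preferred Semantics

**Definition 8.** A set of assumptions is *optimal* if it is ⊴-maximal among the conflict-free sets. Opt(F) is the intersection of the sets Cn(E) over all optimal E.

This definition applies to any framework, so Opt(F + ψ) makes sense in the STRICT setting even when F + ψ ∉ 𝒞. Cumulativity follows by the usual argument for preferential inference.

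**Proposition 6.** *Opt is strongly invariant and extends $S_{\rm stable}$. If F ∈ 𝒞 and ψ ∈ Opt(F), then the optimal sets of F + ψ are the sets E ∖ {ψ} with E optimal in F, and Opt(F + ψ) = Opt(F).*

*Proof.* Strong invariance is immediate. Optimal sets are <-stable by Proposition 4, so Opt extends $S_{\rm stable}$.

Let ψ ∈ Opt(F) and P = {ψ} ∩ 𝓐. Then P lies in an optimal set, so it is conflict-free. By Lemma 5(2), Y ↦ Y ∪ P maps the conflict-free sets of F + ψ into those of F. This map preserves and reflects ⊴. By Lemma 5(3), its image contains all optimal sets of F. Every conflict-free set is ⊴-below an optimal one, so the maximal members of the image are exactly the optimal sets of F. Their conclusions are preserved, by Lemma 5(3). ∎

Our first main result is that MON forces every conclusion of Opt.

**Theorem 7.** *Every strongly invariant inference operation that extends $S_{\rm stable}$ and satisfies MON extends Opt. Hence Opt is the least strongly invariant cumulative extension of $S_{\rm stable}$ and of $S_{\rm preferred}$ on 𝒞.*

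*Proof.* Let S be such an operation and F ∈ 𝒞. We construct a framework in which the conflicts of F depend on a new, least preferred assumption. Put

𝒟 = {X ⊆ 𝓐 : X ⊴ Y for some conflict-free set Y of F}.

By Lemma 3, 𝒟 is closed under subsets, and it contains every conflict-free set of F. Using Lemma 2, form F° by adding an assumption ζ below all others and taking as conflicts:

- every X ⊆ 𝓐 that is not in 𝒟;
- C ∪ {ζ}, for every conflict C of F.

For X ⊆ 𝓐, the set X is conflict-free in F° iff X ∈ 𝒟, and X ∪ {ζ} is conflict-free in F° iff X is conflict-free in F.

Let E be <-stable in F°, and let X = E ∖ {ζ}. As X ∈ 𝒟, we have X ⊴ Y for some optimal set Y of F. Suppose X ≠ Y, and pick β ∈ Y ∖ X. Since ζ < β, the set E ∗ β computed in F° equals the set X ∗ β computed in F.

We claim that X ∗ β ⊴ Y. Any ξ ∈ (X ∗ β) ∖ Y lies in X ∖ Y and is not below β. So ξ is below some β′ ∈ Y ∖ X with β′ ≠ β, and this β′ lies in Y ∖ (X ∗ β). The claim follows. Thus E ∗ β ∈ 𝒟 is conflict-free in F°, contradicting Proposition 4.

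Hence X = Y is optimal in F. Then X ∪ {ζ} is conflict-free in F°, so ζ ∈ E by Proposition 4. As E was arbitrary,

{ζ} ∪ Opt(F) ⊆ $S_{\rm stable}$(F°) ⊆ S(F°).

By MON, Opt(F) ⊆ S(F° + ζ). Now F° + ζ has the same assumptions, preorder and conflict-free sets as F, and the same supports for sentences of 𝓛. By strong invariance, Opt(F) ⊆ S(F). The second statement follows with Proposition 6. ∎

### 5.2 Grounded and Complete Semantics

For E, B ⊆ 𝓐, write E[B] = B ∪ (E ∩ ↑B).

**Definition 9.** E ⊆ 𝓐 is *secure* if, for every B ⊆ 𝓐 such that E[B] is conflict-free, B ∪ E is conflict-free.

In words, a set that clashes with E already clashes with those members of E that are preferred to one of its own members. Taking B = ∅ shows that secure sets are conflict-free.

To find secure sets, define

Γ(E) = {α ∈ 𝓐 : for every ⊆-minimal conflict C with α ∈ min C, the set E[C ∖ {α}] is not conflict-free}.

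**Lemma 8.** *In any framework F, a set E is secure iff E ⊆ Γ(E). Consequently there is a greatest secure set K(F), the greatest fixed point of Γ. It is computable in polynomial time from ≤ and the list of ⊆-minimal conflicts.*

*Proof.* Let E be secure, α ∈ E, and C a conflict containing α. Then (C ∖ {α}) ∪ E is not conflict-free, so neither is E[C ∖ {α}]. Hence E ⊆ Γ(E).

Conversely, let E ⊆ Γ(E) and let Z = E[B] be conflict-free. By transitivity, no member of Z is below a member of E ∖ Z. This property persists if we add to Z a <-maximal ε ∈ E ∖ Z. Conflict-freeness persists too. Indeed, a ⊆-minimal conflict C ⊆ Z ∪ {ε} would have ε ∈ min C and E[C ∖ {ε}] ⊆ Z, contradicting ε ∈ Γ(E). Repeating this step shows that B ∪ E is conflict-free.

Finally, Γ is monotonic. So the sequence 𝓐 ⊇ Γ(𝓐) ⊇ Γ²(𝓐) ⊇ … reaches, within |𝓐| steps, a fixed point that includes every E with E ⊆ Γ(E). Each step takes polynomial time. ∎

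We put Sec(F) = Cn(K(F)).

**Example 10.** The <-grounded extension of the square is empty, whereas K = {α, β}. The objection β′ to α is overruled by β, and the objection α′ to β is overruled by α. This mutual support is invisible to a least fixed point. The set {α′, β′} is not secure, as B = {α} shows.

**Proposition 9.** *Sec is strongly invariant and extends $S_{\rm grounded}$. If F ∈ 𝒞 and ψ ∈ Sec(F), then Sec(F + ψ) = Sec(F).*

*Proof.* Security depends only on the conflict-free sets and on <, which gives strong invariance.

Write K = K(F). Let α ∈ Def(K), and let C be a ⊆-minimal conflict with α ∈ min C. Then C ∖ {α} <-attacks {α}, so K <-attacks C ∖ {α}. Hence (C ∖ {α}) ∪ K is not conflict-free, and by security neither is K[C ∖ {α}]. Thus Def(K) ⊆ Γ(K) = K, so K includes the least fixed point of Def.

Now let ψ ∈ Cn(K) and P = {ψ} ∩ 𝓐, so that P ⊆ K. Put K′ = K(F + ψ) and E = K′ ∪ P. By Lemma 5(3), it suffices to show that K = E.

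*K ⊆ E.* We show that K ∖ P is secure in F + ψ. Let B ⊆ 𝓐 ∖ P, and let (K ∖ P)[B] be conflict-free in F + ψ. By Lemma 5(2), its union with P is conflict-free in F, and this union includes K[B]. So B ∪ K is conflict-free in F. By Lemma 5(3), B ∪ (K ∖ P) is conflict-free in F + ψ.

*E ⊆ K.* We show that E is secure in F. Let X = E[B] be conflict-free in F. Since K ⊆ E, transitivity gives K[X] = X. So X ∪ K is conflict-free in F. By Lemma 5(3), (X ∪ K) ∖ P is conflict-free in F + ψ, and it includes K′[B ∖ P]. Hence (B ∖ P) ∪ K′ is conflict-free in F + ψ. By Lemma 5(2), B ∪ E is conflict-free in F. ∎

Our second main result is that cumulativity forces all of this mutual support to be accepted.

**Theorem 10.** *Sec is the least invariant cumulative extension of $S_{\rm grounded}$ and of $S_{\rm complete}$ on 𝒞.*

*Proof.* By Proposition 9, Sec is such an extension. Let S be another, let F ∈ 𝒞, and write K = K(F). Call a conflict C of F *harmless* if K ∩ min C = ∅.

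Using Lemma 2, form F° by adding an assumption τ above all others and an assumption ζ below all others, and taking as conflicts:

- C ∪ {τ}, for every harmless conflict C of F;
- C ∪ {τ, ζ}, for every other conflict C of F.

No member of K ∪ {τ} is <-minimal in any of these sets. By Lemma 1(2), K ∪ {τ} lies in the <-grounded extension of F°. Hence

{τ} ∪ Sec(F) ⊆ S(F°).

We next show that ζ ∈ S(F°). Let G result from F° by confirming the members of K one after another. Cumulativity gives S(G) = S(F°). By Lemma 5(1), the conflicts of G are the sets above with C replaced by C ∖ K. Each C ∖ K is non-empty, because K is conflict-free. So τ is <-minimal in no conflict of G, and it belongs to the <-grounded extension of G.

We claim that {τ} <-defends {ζ} in G. Let Y <-attack {ζ}. By Lemma 1(2), C ∖ K ⊆ Y for some conflict C of F. Choose such a C for which B = C ∖ K is ⊆-minimal. In F, the set B ∪ K is not conflict-free, so by security K[B] includes a conflict D.

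Then D ∖ K ⊆ B, and minimality gives D ∖ K = B. Every member of D ∩ K is above a member of B ⊆ D, so D is harmless. Therefore B ∪ {τ} is a conflict of G, and {τ} <-attacks Y by a reverse attack. This proves the claim.

So ζ is in the <-grounded extension of G, whence ζ ∈ S(G) = S(F°). Applying MON twice, we get Sec(F) ⊆ S(F° + τ + ζ). The framework F° + τ + ζ has the same assumptions, preorder and conflicts as F, and the same supports for sentences of 𝓛. By invariance, Sec(F) ⊆ S(F). ∎

With strong invariance, the same closure is reached from a much weaker starting point. Let U(F) be the set of assumptions that are <-minimal in no conflict, i.e. those that are not <-attacked.

**Corollary 11.** *Every strongly invariant cumulative operation S with Cn(U(F)) ⊆ S(F) for all F ∈ 𝒞 extends Sec.*

*Proof.* In the preceding proof, K ∪ {τ} ⊆ U(F°), so only ζ ∈ S(G) needs a new argument. The argument for the claim shows that every conflict of G containing ζ includes a conflict B ∪ {τ} without ζ. Deleting the conflicts that contain ζ (Lemma 2) therefore preserves the conflict-free sets, and it puts ζ into U. Strong invariance gives ζ ∈ S(G). ∎

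### 5.3 Relating the Closures

The closures are related to each other much as the grounded and stable semantics are.

**Proposition 12.** *K(F) is included in every optimal set. If there is only one optimal set, it equals K(F).*

*Proof.* Write K = K(F). Let X be optimal and B = X ∖ ↓(K ∖ X). Then K[B] ⊆ X, so B ∪ K is conflict-free. Since X ⊴ B ∪ K, optimality gives X = B ∪ K.

Let Y be the only optimal set, and let X = Y[B] be conflict-free for some B. Then X ⊴ Y. No member of X is below a member of Y ∖ X, so X ⊆ Y. Thus B ∪ Y = Y is conflict-free. So Y is secure, and Y = K. ∎

In the square, however, K is disjoint from the <-stable extension {α′, β′}. Making grounded inference cumulative can thus force the rejection of a <-stable extension. We can identify exactly the preferences for which this may happen. Recall that < is an *interval order* if there are no α′ < α and β′ < β with α′ ≮ β and β′ ≮ α. The strict part of every total preorder is an interval order.

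**Proposition 13.** *For a finite preordered set (𝓐, ≤), the following are equivalent:*

*(a) < is an interval order;*

*(b) in every F ∈ 𝒞 over (𝓐, ≤), all <-stable extensions are optimal;*

*(c) in every F ∈ 𝒞 over (𝓐, ≤), all <-stable extensions include K(F).*

*Proof.* Assume (a), so that the sets ↓β form a chain under inclusion. Suppose X is <-stable and X ⊴ Y for a conflict-free Y ≠ X. Choose β ∈ Y ∖ X with ↓β largest. Then X ∖ Y ⊆ ↓β, so X ∗ β ⊆ Y, contradicting Proposition 4. This gives (b), and (b) implies (c) by Proposition 12.

If (a) fails, its four witnesses are distinct, by transitivity. Take the conflicts of the square on them, and no others. Then {α, β} ⊆ Γ({α, β}), while 𝓐 ∖ {α, β} is <-stable by Proposition 4. So (c) fails. ∎

In particular, sceptical stable inference is already cumulative on contrapositive frameworks with interval orders.

### 5.4 Weak Contraposition

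The counterexamples of (Čyras and Toni 2016a) satisfy only *Weak Contraposition* (Čyras and Toni 2016b). It requires that if X ⊢ $\overline{\beta}$ and X has members below β, then for some <-minimal such member α, a subset of (X ∖ {α}) ∪ {β} supports $\overline{\alpha}$. On this wider class no consistent closure exists, even without invariance.

**Proposition 14.** *Let σ be any of the five semantics. Let S be defined on all frameworks satisfying Weak Contraposition, and suppose that on this class it extends $S_\sigma$ and satisfies MON. Then some S(F) contains both an assumption and its contrary.*

*Proof.* Let G have equally preferred assumptions α, β above equally preferred assumptions p, q, and the rules

$$\overline{\beta}\leftarrow\alpha,p\qquad \overline{\alpha}\leftarrow\beta,q\qquad \overline{p}\leftarrow\alpha,\beta\qquad \overline{q}\leftarrow\alpha,\beta.$$

In G + p, the only deduction that triggers Weak Contraposition is {β, q} ⊢ $\overline{\alpha}$, and {α, β} ⊢ $\overline{q}$ meets the requirement. The set {α} is not <-attacked. It <-attacks {β}, and so <-defends {q}. Thus {α, q} is the only <-σ extension, and it concludes $\overline{\beta}$.

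The framework F = G + p + q has no strict preferences, so it satisfies Weak Contraposition. MON gives α, $\overline{\beta}$ ∈ S(F). By symmetry, β, $\overline{\alpha}$ ∈ S(G + q + p) = S(F). ∎

Table 1 collects the results of this section.

| Sceptical inference | Closure on 𝒞 | Invariance assumed on 𝒞 | Under Weak Contraposition |
|---|---|---|---|
| <-grounded, <-complete | Sec | invariant | inconsistent |
| <-stable, <-preferred | Opt | strongly invariant | inconsistent |
| <-ideal | not determined | n/a | inconsistent |

*Table 1: Cumulative closures of ABA⁺.*

## 6 Preference Handling Properties

Čyras and Toni (2016a) consider four principles.

- *Conflict Preservation:* no extension contains α and β such that {α} deduces $\overline{\beta}$.
- *Maximal Elements:* if ≤ is total and the set M of <-maximal assumptions is conflict-free, then every extension includes M.
- *Principle I:* if α′ < α and α, α′ ∉ E₀, then E₀ ∪ {α} and E₀ ∪ {α′} are not both extensions.
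- *Empty Preferences:* without strict preferences, every extension is an extension under the corresponding ABA semantics.

We apply them with either the optimal sets or the single set K(F) in the role of extensions.

**Proposition 15.** *On 𝒞, both the optimal sets and K(F) fulfil Conflict Preservation, Maximal Elements and Principle I. The optimal sets also fulfil Empty Preferences with respect to stable and preferred semantics.*

*Proof.* All these sets are conflict-free.

For Maximal Elements, we show that M is secure. If B ⊆ M, then B ∪ M = M is conflict-free. Otherwise M[B] = B ∪ M, by totality. So M ⊆ K(F), and Proposition 12 covers the optimal sets.

Principle I is trivial for K(F). It holds for optimal sets because E₀ ∪ {α′} ⊴ E₀ ∪ {α}.

Without strict preferences, <-attack is the attack relation of ABA. The empty order is an interval order, so by Propositions 4 and 13 the optimal, stable and preferred sets coincide. ∎

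Without strict preferences, E[B] = B. So K(F) is the intersection of the ⊆-maximal conflict-free sets, and Sec is the *free consequence* of Benferhat, Dubois, and Prade (1997). This can exceed grounded inference.

**Example 11.** Take assumptions α, β, γ with no strict preferences, and conflicts {β, γ} and {α, β, γ}. The grounded extension is empty, whereas K(F) = {α}.

By Theorem 10, this discrepancy is unavoidable, although grounded inference in ABA is itself cumulative.

**Corollary 16.** *No invariant cumulative extension of $S_{\rm grounded}$ on 𝒞 agrees with grounded ABA inference on all frameworks without strict preferences.*

## 7 Related and Future Work

CUT and MON were examined for ABA and ABA⁺ by Čyras and Toni (2015; 2016a), and for rule-based argumentation with priorities by Dung (2016). Heyninck and Straßer (2021) studied conditions under which they hold in prioritized ABA, with and without attack reversal, and related these systems to preferred subtheories. Arieli and Heyninck (2023) treated partially ordered preferences over contrapositive logics. These works establish which properties a given semantics has. Theorems 7 and 10 instead range over all suitably invariant operations extending the semantics, and identify the least cumulative one. The general idea of strengthening a semantics until it meets structural postulates is familiar from logic programming (Dix 1995).

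Optimal sets are not new. They are the democratic preferred subtheories of Cayrol, Royer, and Saurel (1993). They are also the globally optimal repairs of Staworko, Chomicki, and Marcinkowski (2012), except that those authors allow priorities only between conflicting facts. Amgoud and Vesic (2014) recover democratic subtheories in argumentation by supplying the ordering as an additional criterion for selecting extensions. Bienvenu and Bourgaux (2020) showed that stable extensions correspond to Pareto-optimal repairs, and noted that globally optimal repairs lacked an argumentative counterpart. Theorem 7 provides one for preordered assumptions, using postulates that do not mention ⊴. Pareto and global optimality were known to coincide for priority levels (see Bienvenu and Bourgaux 2020), and Proposition 13 gives the exact class of orders in our setting.

The closest relative of K(F) is the grounded repair of Bienvenu and Bourgaux (2020), which uses only normal attacks arising from minimal conflicts. In our setting it includes U(F), and the argument in Proposition 9 places it inside K(F). By Corollary 11, its least strongly invariant cumulative extension is therefore Sec as well. Kimelfeld, Livshits, and Peterfreund (2017) gave a polynomial test for uniqueness of the globally optimal repair under transitive priorities. By Proposition 12, K(F) returns the optimal set whenever it is unique, and otherwise returns a common part of all optimal sets. Secure sets also resemble autarkies in propositional satisfiability (see Kullmann 2000), which can be imposed on any solution without harm.

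We have not determined the closure of <-ideal inference. Among strongly invariant operations, Theorem 10 and Proposition 6 place it between Sec and the conclusions of the intersection of the optimal sets. Non-flat and infinite frameworks also remain open, as does the question of which classes between Contraposition and Weak Contraposition admit a consistent closure.

## 8 Conclusions

We determined what cumulativity adds to four of the five ABA⁺ semantics on finite flat contrapositive frameworks, under invariance conditions that those semantics already meet. Stable and preferred inference become inference from democratically optimal sets. Grounded and complete inference become inference from the greatest secure set. Both closures rest on conflict-free sets and are cumulative in the ASM and STRICT settings. Under Weak Contraposition alone, Cautious Monotonicity can be obtained consistently only by giving up some conclusions of ABA⁺.
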